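# One Derivative at a Time: A Tree-Free Proof of the Historical-Support Bound for Sequential Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

When targets enter a sequential learner through steps of size $\eta$, its joint response to $r$ distinct targets is $O(\eta^r)$. This is the main theorem of *Sequential Updates Do More Than Remember* (Anonymous, 2026), where it is proved by expanding an $r$-th derivative into trees. We prove it without any expansion. The derivative of a learner's output in one target is exactly $\eta$ times the output of another learner of the same form. The theorem then follows by induction on $r$, using only the first-order chain rule. The proof allows nonlinear dependence on vector targets, arbitrary target-independent processing, and $C^r$ observables. It also covers replayed targets, mini-batches and, for gradient-type updates, sequences of length $O(1/\eta)$. A separate short argument proves the companion theorem on update order.

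## 1 Introduction

A test-time learner changes its state as it reads (Sun et al., 2025), so one target can affect how later targets are stored. Anonymous (2026, Theorem 2.1), called *the source* below, bounds this effect: a mixed derivative of the output in $r$ distinct targets is $O(\eta^r)$.

The source's proof writes this derivative as a finite sum over trees, observes that every tree has a separate factor of $\eta$ for each target, and bounds the remaining factors. That argument is brief because it takes the tree expansion as known. To check it in full, one must iterate the higher-order multivariate chain rule through all the updates and verify the shape of the resulting terms.

Three targets show the alternative. With only three updates, the expansion already has seven terms. Suppose instead that we differentiate once and stop. The state $\theta$ acquires a sensitivity $\eta\xi$. The pair $(\theta,\xi)$ is again updated sequentially, and the other two targets still enter it through terms of size $\eta$. The three-target problem has become the two-target problem for a larger state. In general,

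$$\boxed{\text{derivative of a learner in one target}\;=\;\eta\times\text{another learner}.}$$

Adjoining a sensitivity to the state is a classical device (Section 4). What we use here is that it preserves the source's class of updates.

**Contributions.** This note gives (i) a self-contained proof of the support bound by a single induction, with no auxiliary lemma; (ii) a short proof of the source's chronology theorem under its original hypotheses; and (iii) two extensions read off from the induction.

Table 1: **What the two proofs of the support bound use.** The sequence has $T$ updates.

| | Source, Appendix A.1 | Appendix A below |
|---|---|---|
| Chain rule | Order $r$, through $T$ compositions | First order |
| Combinatorial input | The tree expansion and the shape of its terms | None |
| Factors of $\eta$ | Located inside every term | Taken out of the whole expression |
| Role of $T$ | Number and size of the trees | Length of a linear recursion |

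## 2 Differentiating a Learner Produces a Learner

Fix a step size $\eta$. A *learner* consists of an initial state $\theta_0\in\mathbb R^n$, updates

$$\theta_t=\Phi_t(\theta_{t-1};y_t),\qquad \Phi_t(\theta;y_t)=F_t(\theta)+\eta\,G_t(\theta;y_t),\qquad 1\le t\le T,\tag{1}$$

and an observable $h$. The targets $y_t$ enter only where displayed. Targets and observables may be vector-valued. The data $\theta_0,F_t,G_t,h$ may depend on $\eta$ in any way, and $F_t$ need not be invertible or close to the identity. We write $D$ for differentiation in the state and $D_y$ for differentiation in a target.

Fix target values, and hence a run $\theta_0,\dots,\theta_T$. The learner is *$r$-regular with bound $M$* if $F_t,G_t,h$ are $C^r$ near the points where this run evaluates them, and at those points every entry of

$$D^a\Phi_t,\qquad D^ah,\qquad D^{a-1}D_yG_t\qquad(1\le a\le r)\tag{2}$$

has absolute value at most $M$.

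**Theorem 2.1 (Support bound).** *Let $r\ge1$. For an $r$-regular learner with bound $M$ and distinct indices $i_1,\dots,i_r$, we have entrywise*

$$\bigl|D_{y_{i_1}}\cdots D_{y_{i_r}}h(\theta_T)\bigr|\le C\,|\eta|^r,$$

*where $C$ depends only on $r,T,n,M$.*

This contains the source's Theorem 2.1. The source assumes that the derivatives it requires are uniformly bounded on a compact neighborhood of the trajectories, and (2) lists the kinds of factor that occur in its trees. Its hypothesis therefore supplies one $M$ for all step sizes and runs under consideration, which gives a uniform $O(\eta^r)$. We use these bounds only on the run itself. The proof is in Appendix A.

The exponent cannot be improved: for $\theta_t=(1+\eta y_t)\theta_{t-1}$ with $\theta_0=1$ and $T=r$, the mixed derivative of $\theta_T$ is exactly $\eta^r$. The indices must be distinct, as $\theta_1=\eta y_1^2$ shows.

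**The effect of update order.** The source's companion result identifies the leading term of a commutator of near-identity updates. Let $K$ be a compact subset of the interior of a compact set $K_+\subset\mathbb R^n$. On a neighborhood of $K_+$, suppose that $h\in C^{r+1}$ and

$$\Phi_i=\mathrm{Id}+\eta X_i+\eta^2R_i^\eta,\qquad X_i\in C^r,\qquad \sup_{|\eta|\le\eta_0}\|R_i^\eta\|_{C^r(K_+)}<\infty,$$

with $h$ and $X_i$ independent of $\eta$. Put $U_ig=g\circ\Phi_i$, $\mathcal L_Xg=(Dg)X$ and $[X,Y]=(DY)X-(DX)Y$.

**Theorem 2.2 (Chronology).** *For every multilinear Lie polynomial $\ell$ in $r$ letters, uniformly on $K$ as $\eta\to0$,*

$$\ell(U_1-I,\dots,U_r-I)\,h=\eta^r\,\mathcal L_{\ell(X_1,\dots,X_r)}h+O(\eta^{r+1}).$$

Here too the factors of $\eta$ can be removed exactly, one at a time. A single use of the mean value theorem then replaces the source's second-order operator estimate and telescoping sum. The proof is in Appendix B.

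## 3 The Induction Tolerates Replay and Long Sequences

### 3.1 Shared targets

The source requires each target to appear in only one update. The induction needs less. It suffices that the derivative of an update in one target does not explicitly involve another target.

**Proposition 3.1 (Replay and mini-batches).** *Theorem 2.1 holds for updates*

$$\Phi_t(\theta;y_1,\dots,y_m)=F_t(\theta)+\eta\sum_{j=1}^mG_{t,j}(\theta;y_j),$$

*with the conditions on $G_t$ imposed on every $G_{t,j}$.*

This includes several epochs of mini-batch gradient descent. The sum cannot be replaced by an arbitrary joint function of the targets, since $\theta_1=\eta y_1y_2$ has mixed derivative $\eta$.

### 3.2 Growing horizons

The source fixes $T$. In our proof, $T$ affects the constant only through the solution of a linear recursion, which is easy to control for gradient-type steps.

**Proposition 3.2 (Uniformity in the horizon).** *In Theorem 2.1, suppose also that every $F_t$ is the identity and that the entries of $D^aG_t$, $1\le a\le r$, are bounded by $M$ on the run. If $T|\eta|\le\tau$, then $C$ may be chosen to depend only on $r,n,M,\tau$.*

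Both propositions are proved in Appendix C.

## 4 Related Work

**Interactions in test-time learning.** Theorems 2.1 and 2.2 are those of Anonymous (2026), with the hypotheses of the first made explicit. Xu (2026, Theorem 2.5) states the same support bound, notes that its constants may grow with sequence length, and gives the leading coefficient for near-identity writes. Rukhovich et al. (2025) and Sweeney (2026) use the two-update Lie bracket to study training order.

**Sensitivity equations.** Recursion (3) below is forward-mode differentiation (Wengert, 1964), familiar from real-time recurrent learning (Williams & Zipser, 1989) and forward hypergradients (Franceschi et al., 2017). Our induction is borrowed from the textbook proof that solutions of differential equations depend smoothly on parameters, which gains one derivative at a time through the variational equation (Hartman, 1964, Chapter V). What this note adds is the observation that, once the sensitivity is divided by $\eta$, the enlarged system again has the form (1).

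**Series and commutators.** Tree expansions for numerical methods are developed by Butcher (1972). Monaco and Normand-Cyrot (1988) construct the Volterra kernels of discrete-time systems from Taylor-type expansions. Their kernels carry more information than an order bound, but they assume analyticity. Commutator asymptotics like Theorem 2.2 are classical; see Mauhart and Michor (1992), and Feleqi and Rampazzo (2017) for exact integral representations for flows. The integral in Appendix B is the one in Hadamard's lemma.

## 5 Discussion and Limitations

The support bound reflects a closure property of the updates (1). Once that property is noticed, no higher derivative of a composition has to be computed or described. The simplification we claim is the removal of that machinery, and the saving for Theorem 2.2 is more modest. Our comparison is with the source's proofs. We have not examined the appendices of Xu (2026).

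Like the original, Theorem 2.1 is an upper bound, and the coefficient of $\eta^r$ may vanish for a particular learner. The state dimension doubles at each stage of the induction, and we have not optimized the constants. A weighted count of trees may also give the results of Section 3. We include them because they need almost no further argument here.

## Appendix Roadmap

Appendix A is the entire proof of the main theorem. Appendix B is independent of it and proves the chronology theorem. Appendix C gives the changes to Appendix A needed for Section 3.

## A Proof of the Support Bound

We argue entry by entry, so $h$ and the selected targets may be taken to be scalar. We induct on $r$, for all state dimensions at once.

**Differentiate once.** Put $i=i_r$ and define

$$\xi_0=0,\qquad \xi_t=(D\Phi_t)\,\xi_{t-1}+\mathbf 1_{t=i}\,D_yG_t,\tag{3}$$

with the derivatives evaluated at $(\theta_{t-1};y_t)$. Differentiating (1) gives $D_{y_i}\theta_t=\eta\,\xi_t$. Hence, for all targets near the given ones,

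$$D_{y_i}h(\theta_T)=\eta\,\hat h(\theta_T,\xi_T),\qquad\text{where }\hat h(\theta,\xi)=Dh(\theta)\,\xi.\tag{4}$$

On the given run, (3) has $T$ steps and coefficients bounded by $M$, so $\|\xi_t\|_\infty\le B$ for some $B=B(T,n,M)$. This settles $r=1$.

**Recognize a learner.** Let $r\ge2$. The remaining derivatives do not involve $y_i$, so freeze it. Then $(\theta_t,\xi_t)$ is the state of a learner with observable $\hat h$. Indeed, step $i$ has no target left, so we take $\hat G_i=0$, and every other step is

$$(\theta,\xi)\longmapsto\underbrace{\bigl(F_t,\,(DF_t)\xi\bigr)}_{\hat F_t}+\eta\,\underbrace{\bigl(G_t,\,(DG_t)\xi\bigr)}_{\hat G_t}.\tag{5}$$

This learner is $(r-1)$-regular. Its maps are $C^{r-1}$, and the only new expressions whose derivatives must be bounded are $(Du)\xi$ for $u\in\{\Phi_t,\,h,\,D_yG_t\}$. Since $(Du)\xi$ is linear in $\xi$, each of its partial derivatives of order $a$ in $(\theta,\xi)$ is an entry of $(D^{a+1}u)\xi$, an entry of $D^au$, or zero. So (2) holds for the new learner with $r-1$ in place of $r$ and $M(1+nB)$ in place of $M$.

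By induction, $\bigl|D_{y_{i_1}}\cdots D_{y_{i_{r-1}}}\hat h(\theta_T,\xi_T)\bigr|\le C|\eta|^{r-1}$ with $C=C(r,T,n,M)$. Equation (4) supplies the last factor of $\eta$. $\square$

## B Proof of the Chronology Theorem

Fix $\eta$, introduce a scalar variable $s$, and put $V_i(\theta,s)=X_i(\theta)+sR_i^\eta(\theta)$. For a function $g(\theta,s)$, define

$$(A_ig)(\theta,s)=\int_0^1Dg\bigl(\theta+\sigma sV_i(\theta,s),\,s\bigr)\,V_i(\theta,s)\,d\sigma .$$

The operator $A_i$ acts separately at each value of $s$. At $s=0$ it is $\mathcal L_{X_i}$. At $s=\eta$, the fundamental theorem of calculus gives $\eta A_i=U_i-I$. Regarding $h$ as constant in $s$ and setting $Q=A_1\cdots A_rh$, we obtain

$$(U_1-I)\cdots(U_r-I)h=\eta^rQ(\cdot,\eta),\qquad \mathcal L_{X_1}\cdots\mathcal L_{X_r}h=Q(\cdot,0).\tag{6}$$

To fix the domains, let $N_j$ be the open $j\delta$-neighborhood of $K$, with $\delta>0$ chosen so that $N_{r+1}\subset K_+$. Choose $s_0\in(0,1]$, independent of $\eta$, so that $|sV_i|\le\delta$ on $K_+$ for $|s|<s_0$. Then $A_i$ takes functions on $N_{j+1}\times(-s_0,s_0)$ to functions on $N_j\times(-s_0,s_0)$, and (6) holds on $K$ for $|\eta|<s_0$.

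Bounds in $C^k$ are preserved by integration in $\sigma$ and by products. They are also preserved by composition, by induction on $k$ from the first-order chain rule. The $V_i$ are bounded in $C^r$ jointly in $(\theta,s)$, uniformly in $\eta$. Each $A_i$ therefore turns a $C^k$ bound into a $C^{k-1}$ bound, for $1\le k\le r+1$.

Since $h\in C^{r+1}$, the function $Q$ is bounded in $C^1$ uniformly in $\eta$. The mean value theorem gives $Q(\cdot,\eta)=Q(\cdot,0)+O(\eta)$ on $K$, so by (6),

$$(U_1-I)\cdots(U_r-I)h=\eta^r\mathcal L_{X_1}\cdots\mathcal L_{X_r}h+O(\eta^{r+1}).$$

The same holds for every ordering of the indices. Sum over the orderings with the coefficients of $\ell$. The leading term is $\eta^r\ell(\mathcal L_{X_1},\dots,\mathcal L_{X_r})h$, which equals $\eta^r\mathcal L_{\ell(X_1,\dots,X_r)}h$ because $[\mathcal L_X,\mathcal L_Y]=\mathcal L_{[X,Y]}$. $\square$

## C Proofs of the Extensions

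### C.1 Shared targets

*Proof of Proposition 3.1.* Follow Appendix A, with the forcing term in (3) replaced by $D_yG_{t,i}(\theta_{t-1};y_i)$ at every step. Equation (4) still holds, and $\xi_t$ is still bounded in terms of $T,n,M$.

Once $y_i$ is frozen, every term arising from $G_{t,i}$, including the forcing term, is a function of $(\theta,\xi)$ alone. Place these terms in $\hat F_t$. Each remaining target $y_j$ enters through $\eta\hat G_{t,j}=\eta\bigl(G_{t,j},(DG_{t,j})\xi\bigr)$. The enlarged system thus has the form in the proposition, and the regularity check and the induction are unchanged. $\square$

### C.2 Growing horizons

*Proof of Proposition 3.2.* We may assume $M\ge1$. We prove a slightly stronger claim, which allows $F_t\ne\mathrm{Id}$ at up to $k$ exceptional steps and lets $C$ depend on $k$ as well.

In the operator norm induced by $\|\cdot\|_\infty$, the Jacobian $D\Phi_t$ is bounded by $nM$ at an exceptional step and by $1+nM|\eta|$ at any other. Recursion (3) is forced only once, so

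$$\|\xi_t\|_\infty\le M(nM)^k(1+nM|\eta|)^T\le M(nM)^ke^{nM\tau}.$$

Use this value of $B$ in Appendix A. This settles $r=1$.

For $r\ge2$, (5) shows that $F_t=\mathrm{Id}$ implies $\hat F_t=\mathrm{Id}$ whenever $t\ne i$. The enlarged learner therefore has at most $k+1$ exceptional steps. The regularity check, applied also to $u=G_t$, bounds the state derivatives of $\hat G_t$ of orders $1$ to $r-1$ by $M(1+nB)$. This number does not depend on $T$, so the induction closes. Taking $k=0$ gives the proposition. $\square$
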